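\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{cite}
\usepackage{bm}
\title{A Short Proof of the Monotonic Rate Bounds for
Gauss--Markov Fading Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a Gauss--Markov Rayleigh fading channel without side information, Yang proved that the channel information does not increase with the coherence coefficient $\alpha$, for any fixed input distribution of finite power. He deduced that the user information rate of an independent and identically distributed input lies between two parallel non-decreasing functions of $\alpha$, whose distance, for Gaussian input, tends to $\gamma\log e$ at high signal to noise ratio, where $\gamma$ is Euler's constant. His proof expands a determinant over all subsets of the time indices and verifies the expansion by induction. We prove the same results, for every block length and all $\alpha\in[0,1]$, from one observation: given the input, random sign changes turn the output covariance of a more coherent channel into that of a less coherent one. The monotonicity then takes one line, because the Gaussian distribution maximizes entropy.
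\end{abstract}

\section{Introduction}

Shannon's theory measures what a channel can carry by the mutual information between its input and output \cite{Shannon}. For the complex additive white Gaussian noise (AWGN) channel with signal to noise ratio (SNR) $\rho$, the largest value is $\log(1+\rho)$. The reason is that, among all distributions with given second moments, the Gaussian one has the largest entropy.

On a wireless link the signal is also multiplied by a random gain, so that
\begin{equation}\label{model}
Y_i=G_iX_i+Z_i,
\end{equation}
with input $X_i$, gain $G_i$, noise $Z_i$ and output $Y_i$. When neither end has channel side information (CSI), the rate depends on how fast the gain varies. Independent Rayleigh gains are treated in \cite{Abou}, and gains that are constant over a block in \cite{Marzetta}. Bounds for stationary fading with independent and identically distributed (i.i.d.) Gaussian input are given in \cite{Dorpinghaus}.

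Yang \cite{Yang} studied the Gauss--Markov model, whose coherence coefficient $\alpha$ interpolates between independent and constant gains. His main theorem \cite[Theorem 5]{Yang} encloses the rate of an i.i.d.\ input between two parallel non-decreasing functions of $\alpha$. Its difficulty lies in showing that the information gained about the channel does not increase with $\alpha$ \cite[Corollary (3)]{Yang}. For this purpose, \cite[Appendix II]{Yang} guesses a $2^N$-term expansion of an $N\times N$ determinant, derives a recursion by row operations, and matches coefficients inductively, with separate cases for zero input symbols. We know of no later proof.

In this paper that calculation is replaced by random sign changes of the output. The proof uses only the two inequalities already needed for the enclosure itself: conditioning does not increase entropy, and the Gaussian distribution maximizes it. There is no expansion, induction or case distinction. In addition, the high SNR limit is obtained by dominated convergence, in place of the series for the exponential integral. No result of \cite{Yang} is assumed.

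The ingredients have earlier sources. Bounding the entropy of a Gaussian mixture from both sides is the method by which Cover and Thomas \cite{CoverThomas} proved the concavity of $\log\det$. Averaging a matrix over changes of sign or phase is a standard device of matrix analysis \cite{Andersson,Bhatia}, and our sign sequence is the classical random telegraph signal in discrete time. The resulting determinant inequality is a special case of Oppenheim's inequality \cite{Oppenheim}, which we do not use. Besides \cite{Yang}, the bounds on the output entropy, the formula for the conditional output entropy and the appearance of Euler's constant in the gap can be found in \cite[Section III]{Dorpinghaus}. Our contribution is the short proof that comes from applying the sign changes to the fading channel.

Section II fixes the model and notation. The theorems are proved and discussed in Section III, and Section IV concludes.

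\section{Model and definition}

Consider (\ref{model}) for $i=1,\ldots,N$, written as
\begin{equation}
\bm{Y}=\bm{G}\bm{X}+\bm{Z},\qquad \bm{G}=\mathrm{diag}[G_1,\ldots,G_N],
\end{equation}
where $\bm{G}$, $\bm{X}$ and $\bm{Z}$ are mutually independent. Let $\mathcal{CN}(0,\bm{M})$ denote the circularly symmetric complex Gaussian distribution with covariance $\bm{M}$. The noise is $\mathcal{CN}(0,\sigma_Z^2\bm{I}_N)$. The vector of gains is circularly symmetric Gaussian with
\begin{equation}
E[G_iG_j^*]=\sigma_G^2\alpha^{|i-j|},\qquad \alpha\in[0,1],
\end{equation}
where $0^0=1$. The input may have any distribution, with or without a density, such that $E|X_i|^2\leqslant\sigma_X^2$. This distribution stays fixed as $\alpha$ varies. The constants $\sigma_G,\sigma_X,\sigma_Z$ are positive, logarithms are to base two, and
\begin{equation}
\rho=\frac{\sigma_G^2\sigma_X^2}{\sigma_Z^2},\qquad C_0=\log(1+\rho).
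\end{equation}
Following \cite{Yang}, we call $I(\bm{X};\bm{Y})/N$ the \emph{user information rate} and $I(\bm{G};\bm{X},\bm{Y})$ the \emph{channel information}.

We use the maximum entropy bound in the following form \cite{Neeser}. If a complex random vector $\bm{V}$ has a density and $E[\bm{V}\bm{V}^H]=\bm{M}$ is positive definite, then
\begin{equation}\label{maxent}
h(\bm{V})\leqslant\log\det(\pi e\bm{M}),
\end{equation}
with equality when $\bm{V}\sim\mathcal{CN}(0,\bm{M})$. Its short proof is recalled in Appendix I.

Since $E|Y_i|^2\leqslant\sigma_Z^2(1+\rho)$, conditioning and the scalar case of (\ref{maxent}) give
\begin{equation}\label{range}
h(\bm{Z})=h(\bm{Y}|\bm{G},\bm{X})\leqslant h(\bm{Y})
\leqslant\sum_{i=1}^N h(Y_i)\leqslant h(\bm{Z})+NC_0.
\end{equation}
Both $h(\bm{Y}|\bm{X})$ and $h(\bm{Y}|\bm{G})$ lie between $h(\bm{Y}|\bm{G},\bm{X})$ and $h(\bm{Y})$, so all these entropies are finite.

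\section{Results and Discussions}

Given $\bm{X}=\bm{x}$, the output is a linear function of the gains and the noise. It is therefore $\mathcal{CN}(0,\bm{M}_\alpha(\bm{x}))$, where
\begin{equation}\label{cov}
[\bm{M}_\alpha(\bm{x})]_{ij}
=\sigma_Z^2\delta_{ij}+\sigma_G^2\alpha^{|i-j|}x_ix_j^*.
\end{equation}
The noise makes this matrix positive definite. Our first theorem is Theorem 2 together with Corollary (3) of \cite{Yang}.

\bigskip
\noindent\textbf{Theorem 1}: For every input distribution with $E|X_i|^2\leqslant\sigma_X^2$,
\begin{equation}\label{chinfo}
I(\bm{G};\bm{X},\bm{Y})=h(\bm{Y}|\bm{X})-h(\bm{Z})
=E\log\det\left(\bm{M}_\alpha(\bm{X})/\sigma_Z^2\right),
\end{equation}
and this quantity is non-increasing in $\alpha\in[0,1]$.

\noindent\textbf{Proof}: As $\bm{G}$ is independent of $\bm{X}$,
\begin{equation}\notag
I(\bm{G};\bm{X},\bm{Y})=I(\bm{G};\bm{Y}|\bm{X})=h(\bm{Y}|\bm{X})-h(\bm{Z}).
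\end{equation}
The equality case of (\ref{maxent}) then gives (\ref{chinfo}).

Fix $\bm{x}$ and $0\leqslant\alpha<\alpha'\leqslant1$, and put $t=\alpha/\alpha'$. Let $\bm{V}\sim\mathcal{CN}(0,\bm{M}_{\alpha'}(\bm{x}))$. Independently of $\bm{V}$, take i.i.d.\ signs $B_1,\ldots,B_N\in\{-1,1\}$ with mean $t$, and set
\begin{equation}\notag
S_i=B_1B_2\cdots B_i,\qquad \bm{S}=\mathrm{diag}[S_1,\ldots,S_N].
\end{equation}
For $i<j$ we have $S_iS_j=B_{i+1}\cdots B_j$, and $S_i^2=1$. Hence $E[S_iS_j]=t^{|i-j|}$ for all $i,j$, and by (\ref{cov}),
\begin{equation}\label{match}
E[(S_iV_i)(S_jV_j)^*]=t^{|i-j|}[\bm{M}_{\alpha'}(\bm{x})]_{ij}
=[\bm{M}_\alpha(\bm{x})]_{ij}.
\end{equation}
Therefore
\begin{equation}\label{key}
\log\det(\pi e\bm{M}_\alpha(\bm{x}))
\geqslant h(\bm{S}\bm{V})\geqslant h(\bm{S}\bm{V}|\bm{S})
=h(\bm{V})=\log\det(\pi e\bm{M}_{\alpha'}(\bm{x})).
\end{equation}
The first and last steps are (\ref{maxent}), the second is conditioning, and the third holds because a fixed change of signs preserves volume. Averaging over $\bm{x}$ completes the proof. $\square$

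\bigskip
In words, changing signs at random reduces the correlation from $\alpha'$ to $\alpha$ and cannot lower the entropy. The true output at coherence $\alpha$ is Gaussian with the same covariance, so its entropy is at least as large again.

Oppenheim's inequality \cite{Oppenheim} says that $\det(\bm{M}\circ\bm{K})\geqslant\det\bm{M}\prod_iK_{ii}$ for positive semidefinite $\bm{M}$ and $\bm{K}$, where $\circ$ is the entrywise product. By (\ref{match}), the outer inequality in (\ref{key}) is its case $K_{ij}=t^{|i-j|}$. The usual proof of the general inequality needs the Schur product theorem and an induction on the dimension. The explicit signs make both unnecessary here.

The remaining statements of \cite[Appendix II]{Yang} about the channel information also follow. They are not needed for the main theorem.

\bigskip
\noindent\textbf{Corollary}: Under the assumption of Theorem 1, the following hold.

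(1) At $\alpha=0$, the channel information is $\sum_iE\log(1+\sigma_G^2|X_i|^2/\sigma_Z^2)$.

(2) At $\alpha=1$, it is $E\log(1+\sigma_G^2\sum_i|X_i|^2/\sigma_Z^2)$.

(3) It is constant in $\alpha$ if $\bm{X}$ almost surely has at most one non-zero entry, and strictly decreasing otherwise.

\noindent\textbf{Proof}: See Appendix II. $\square$

\bigskip
We now come to the main theorem, which is Theorem 5 of \cite{Yang}. Define
\begin{equation}\label{defs}
R_s=\frac{h(\bm{Y}|\bm{G})-h(\bm{Z})}{N},\qquad
R_l=R_s-\frac{I(\bm{G};\bm{X},\bm{Y})}{N},\qquad
\Delta=C_0-R_s.
\end{equation}
Thus $R_s$ is the rate available to a receiver with perfect CSI, and $\Delta$ is its shortfall from the AWGN capacity.

\bigskip
\noindent\textbf{Theorem 2}:

(1) Let $X_1,\ldots,X_N$ be i.i.d.\ with $E|X_i|^2\leqslant\sigma_X^2$. Then $\Delta$ does not depend on $\alpha$, $R_l$ is non-decreasing in $\alpha\in[0,1]$, and
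\begin{equation}\label{sandwich}
R_l\leqslant\frac{I(\bm{X};\bm{Y})}{N}\leqslant R_l+\Delta.
\end{equation}

(2) If moreover $X_i\sim\mathcal{CN}(0,\sigma_X^2)$, then
\begin{equation}\label{gap}
\Delta=\log(1+\rho)-E\log\left(1+|G_1|^2\frac{\sigma_X^2}{\sigma_Z^2}\right)
\quad\text{and}\quad
\lim_{\rho\to\infty}\Delta=\gamma\log e,
\end{equation}
where $\gamma$ is the Euler--Mascheroni constant.

\noindent\textbf{Proof}: (1) Given $\bm{G}$, the outputs are independent, and the distribution of $Y_i$ depends only on $G_i$. Each $G_i$ is $\mathcal{CN}(0,\sigma_G^2)$ whatever $\alpha$ is. Hence $h(\bm{Y}|\bm{G})=Nh(Y_1|G_1)$, and neither $R_s$ nor $\Delta$ depends on $\alpha$. By Theorem 1, $R_l$ is non-decreasing. Next, conditioning and (\ref{range}) give
\begin{equation}\notag
h(\bm{Y}|\bm{G})\leqslant h(\bm{Y})\leqslant h(\bm{Z})+NC_0
=h(\bm{Y}|\bm{G})+N\Delta.
\end{equation}
Subtract $h(\bm{Y}|\bm{X})$ throughout. Since $h(\bm{Y}|\bm{G})-h(\bm{Y}|\bm{X})=NR_l$ by (\ref{chinfo}) and (\ref{defs}), the result is (\ref{sandwich}).

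(2) Given $G_1$, the output $Y_1$ is $\mathcal{CN}(0,\sigma_Z^2+|G_1|^2\sigma_X^2)$, which gives the formula for $\Delta$. The variable $T=|G_1|^2/\sigma_G^2$ is exponential with mean one, and
\begin{equation}\notag
\Delta=-E\log\frac{1+\rho T}{1+\rho}.
\end{equation}
The fraction lies between $1$ and $T$, and tends to $T$ as $\rho\to\infty$. Its logarithm is thus bounded in absolute value by the integrable variable $|\log T|$. By dominated convergence and Euler's integral $\int_0^\infty e^{-u}\ln u\,du=\Gamma'(1)=-\gamma$ \cite{Abramowitz},
\begin{equation}\notag
\lim_{\rho\to\infty}\Delta=-E\log T=\gamma\log e.\quad\square
\end{equation}

\bigskip
In \cite{Yang}, the user information rate of the i.i.d.\ Gaussian input is called \emph{asymptotically monotonic}, meaning that $\Delta$ becomes negligible relative to $I(\bm{G};\bm{X},\bm{Y})/N$ at high SNR. This follows at once. For that input $|X_1|^2/\sigma_X^2$ has the distribution of $T$, so (\ref{chinfo}) with block length one gives
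\begin{equation}\notag
I(\bm{G};\bm{X},\bm{Y})\geqslant I(G_1;X_1,Y_1)=E\log(1+\rho T)=C_0-\Delta.
\end{equation}
The ratio in question is therefore at most $N\Delta/(C_0-\Delta)$. For fixed $N$ it tends to zero as $\rho\to\infty$, uniformly in $\alpha$.

We make no claim about the separate conjecture of \cite{Yang} that $I(\bm{X};\bm{Y})$ itself is monotonic. The sign changes reproduce the covariance of the less coherent channel, but in general not its distribution, so they do not yield a data processing argument for the user information.

\section{Conclusions}

For a fixed input of finite power on a Gauss--Markov Rayleigh channel, the monotonicity of the channel information has the same cause as the AWGN capacity formula, namely the maximum entropy property of the Gaussian distribution. The only further ingredient is a sign sequence with correlation $t^{|i-j|}$. Yang's bounds for i.i.d.\ inputs follow for every block length, SNR and coherence coefficient, and their limiting gap for Gaussian input is minus the mean logarithm of a unit exponential variable.

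\section*{Appendix I}

We recall the standard proof of (\ref{maxent}). Let $f$ be the density of $\bm{V}$, and let $\varphi(\bm{v})=\exp(-\bm{v}^H\bm{M}^{-1}\bm{v})/\det(\pi\bm{M})$ be that of $\mathcal{CN}(0,\bm{M})$. Then
\begin{equation}\notag
-E\log\varphi(\bm{V})
=\log\det(\pi\bm{M})+\mathrm{tr}\left(\bm{M}^{-1}E[\bm{V}\bm{V}^H]\right)\log e
=\log\det(\pi e\bm{M}).
\end{equation}
Thus $\log\det(\pi e\bm{M})-h(\bm{V})$ is the relative entropy $D(f\|\varphi)$, which is non-negative and vanishes when $f=\varphi$.

\section*{Appendix II}

\noindent(1) The matrix $\bm{M}_0(\bm{x})$ is diagonal, so the logarithm in (\ref{chinfo}) splits into the stated sum.

\noindent(2) We have $\bm{M}_1(\bm{x})=\sigma_Z^2\bm{I}_N+\sigma_G^2\bm{x}\bm{x}^H$. Apply $\det(\bm{I}_N+c\bm{x}\bm{x}^H)=1+c\bm{x}^H\bm{x}$ in (\ref{chinfo}).

\noindent(3) If $\bm{x}$ has at most one non-zero entry, then (\ref{cov}) does not involve $\alpha$. Otherwise choose $i<j$ with $x_ix_j\neq0$, and keep the notation of the proof of Theorem 1. Since $E[S_iS_j]=t^{j-i}\in[0,1)$, the product $S_iS_j$ takes both signs with positive probability. As $\alpha'>0$, the conditional moment
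\begin{equation}\notag
E[(S_iV_i)(S_jV_j)^*\,|\,\bm{S}]=S_iS_j\,\sigma_G^2(\alpha')^{j-i}x_ix_j^*
\end{equation}
is not constant. So $\bm{S}\bm{V}$ is not independent of $\bm{S}$, and the second inequality in (\ref{key}) is strict. If such $\bm{x}$ have positive probability, the inequality remains strict after averaging, because both averages are finite. $\square$

\end{document}
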